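\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[The best order per linear solve]{The best order of convergence per linear solve, and when the PIA attains it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The policy improvement algorithm (PIA) replaces a Hamilton--Jacobi--Bellman equation by a sequence of linear equations, each of which doubles the order of accuracy. We ask whether another method can get more out of a linear solver.

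We perturb the running reward of a smooth, uniformly elliptic drift control problem by an amount $\eps$. We consider all finite methods built from smooth local operations, integrals against smooth kernels, and $k$ successive rounds of well-posed linear differential systems on the same domain. For exit problems in dimension at least three, and periodic finite horizon problems in dimension at least two, the best possible order in $\eps$ is exactly $1+(m-1)(2^k-1)$, where $m\ge2$ is an explicit index of the problem. Unless the quadratic term of the equation is absent or is removed by the Cole--Hopf substitution, $m=2$ and the PIA is optimal for every $k$. For Hamiltonians analytic in the gradient, such a method can be exact only if this substitution linearizes the equation.

We also prove optimality of the PIA for controlled volatility under a nondegeneracy condition. For planar exit problems with an anisotropic quadratic Hamiltonian, we bound the order by $3\cdot2^k-2$.
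\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

In \cite{MJ}, Maeda and Jacka proved quadratic local convergence (QLC) of Howard's policy improvement algorithm (PIA) for diffusions with controlled drift. Their motivation came from derivative pricing. A user who owns a solver for linear partial differential equations can treat a Hamilton--Jacobi--Bellman (HJB) equation by calling that solver a few times, because each call squares the error.

This leaves open whether squaring is the most that a call can achieve. Sometimes it is not. For certain problems the Cole--Hopf substitution gives the exact answer in one call \cite{Fl,Ka}, and on an interval one linear system gives any prescribed order (Remark~\ref{r:1d}). One might hope that some mixture of substitutions, auxiliary equations and extrapolation would beat the PIA in general.

We show that it does not, by finding the exact order that $k$ rounds of linear solves can deliver. The order is measured in the size $\eps$ of a perturbation of the running reward. The competing methods may use any smooth local operations and any finite number of well-posed linear systems in each round. For smooth, uniformly elliptic drift control, with at least three state variables for exit problems or two for periodic finite horizon problems, the answer is
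\[
1+(m-1)(2^k-1).
\]
Here $m$ is the degree of the first nonlinear term that the Cole--Hopf substitution cannot remove. For smooth versions of the discounted problems of \cite{MJ} in dimension $n\ge3$, we have $m=2$ as soon as the control affects the drift. The PIA is then optimal at every step. We also obtain results for controlled volatility and for a class of planar exit problems.

The earlier results on the speed of the PIA that are closest to ours are upper bounds on its error. Puterman and Brumelle \cite{PB} identified it with Newton's method. For diffusions, Kerimkulov, \v{S}i\v{s}ka and Szpruch \cite{KSS} proved a global geometric rate, and Ito, Reisinger and Zhang \cite{IRZ} proved global superlinear convergence. Gomes, Guo, Kim, Tran and Zhang \cite{GGKTZ} proved QLC for fully nonlinear uniformly parabolic equations. Limits on the order of all iterations in a class were studied for scalar equations by Kung \cite{Ku}, who counted multiplications, and by Kung and Traub \cite{KT}, who counted function evaluations. We know of no earlier limit of this kind that counts linear differential equations.

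The proof borrows three ideas. Esparza, Kiefer and Luttenberger \cite{EKL} showed that Newton iterates over semirings collect the derivation trees of bounded Strahler number. Testing high derivatives of a solution map on interacting waves is a method from inverse problems \cite{KLU}. Separating trees by their poles at complex frequencies is familiar from scattering amplitudes \cite{BCFW}. We have to show that every method in our class obeys the Strahler bound, and that no differential identity can replace the first tree that is missed.

Section~\ref{s:setup} describes the control problem and the class of methods. Section~\ref{s:main} states the results, Section~\ref{s:ex} gives examples, and Section~\ref{s:conc} lists some remaining questions. The proofs are in the Appendix.

\section{Setup}\label{s:setup}

We treat two settings together.
\begin{itemize}
\item[(E)] $\Omega\subset\R^n$ is a bounded connected open set with smooth boundary $\Gamma$, and the process is stopped on $\Gamma$. We write $z=x$ and omit all terms containing $\partial_t$.
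\item[(P)] $\Omega=(0,T)\times\mathbb{T}^n$, and the process is stopped on $\Gamma=\{T\}\times\mathbb{T}^n$. We write $z=(t,x)$.
\end{itemize}
Smooth means $C^\infty$, and $\nabla$ acts on $x$. We write $\|\cdot\|_j$ for the $C^j$ norm and $\|\cdot\|_{2,\beta}$ for the elliptic or parabolic H\"older norm, with $0<\beta<1$ fixed.

The state follows
\[
dX=\sigma(z,\pi)\,dB+\mu(z,\pi)\,dt,\qquad \pi\in\R^d .
\]
The running reward is $f(z,\pi)+\eps r(z)$, the final reward is $g$, and the discount rate is $\alpha\ge0$. The HJB equation is
\begin{equation}\label{e:hjb}
\partial_tV+F(z,\nabla V,\nabla^2V)-\alpha V+\eps r=0\ \text{ in }\Omega,\qquad V=g\ \text{ on }\Gamma,
\end{equation}
where
\[
F(z,p,Y)=\sup_\pi\big\{\tfrac12\Tr(\sigma\sigma^TY)+\mu\cdot p+f\big\}.
\]

We assume throughout that the data are smooth, that $\sigma\sigma^T$ is uniformly positive definite, and that for $\eps=0$ equation \eqref{e:hjb} has a solution $\bar V\in C^\infty(\bar\Omega)$. We also assume that, near the set $\{(z,\nabla\bar V,\nabla^2\bar V):z\in\bar\Omega\}$, the supremum is attained at a unique action which is a smooth function of $(z,p,Y)$.

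Let $\pi_0$ be the optimal policy for $\eps=0$. Let $a$ and $\bar\mu$ be the values of $\frac12\sigma\sigma^T$ and $\mu$ under $\pi_0$, and put
\[
L=\partial_t+\Tr(a\nabla^2)+\bar\mu\cdot\nabla-\alpha,\qquad a[\xi,\eta]=\xi^Ta\eta .
\]
By Schauder theory \cite{Kr}, $L$ with zero data on $\Gamma$ is invertible in H\"older spaces of every order. The implicit function theorem therefore gives, for $r\in C^\infty(\bar\Omega)$ and small $\eps$, a smooth solution $V^{\eps,r}$ of \eqref{e:hjb} which depends smoothly on $\eps r$. The usual verification argument identifies it with the value function. The difference $w=V^{\eps,r}-\bar V$ satisfies
\begin{equation}\label{e:w}
Lw+K(z,\nabla w,\nabla^2w)+\eps r=0,\qquad w|_\Gamma=0,
\end{equation}
where $K$ is the remainder after the linear term in the Taylor expansion of $F$ about $(\nabla\bar V,\nabla^2\bar V)$.

We now define the methods that compete to approximate $V^{\eps,r}$. Let $\cU$ be a nonempty open subset of $C^\infty(\bar\Omega)$. A \emph{quantity} is a scalar, vector or matrix function $u(\eps,r;z)$ with the following property. For all $r_0\in\cU$ and $r_1,\dots,r_N\in C^\infty(\bar\Omega)$, the map
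\begin{equation}\label{e:family}
(\eps,s,z)\mapsto u\Big(\eps,\,r_0+\sum_js_jr_j;\,z\Big)
\end{equation}
is defined and smooth for $(\eps,s)$ near $0$ and $z\in\bar\Omega$.

\begin{definition}\label{d:scheme}
A \emph{scheme} is a finite list of quantities. It begins with $\eps$ and $r$, and each later entry is obtained from earlier ones by one of the following operations.
\begin{itemize}
\item[(O1)] Apply a smooth function to $z$ and to finitely many partial derivatives, of order zero or more, of earlier quantities at $z$.
\item[(O2)] Form $\int_\Omega\kappa(z,y)u(y)\,dy$, where $\kappa\in C^\infty(\bar\Omega\times\bar\Omega)$.
\item[(O3)] Divide by $\eps$ a quantity that vanishes at $\eps=0$.
\item[(O4)] Solve a square linear system of any size and order,
\[
Pu:=\sum_\gamma c_\gamma\partial^\gamma u=h\ \text{ in }\Omega,\qquad
P_\partial u:=\sum_\gamma c'_\gamma\partial^\gamma u=h'\ \text{ on }\partial\Omega,
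\]
in which $c_\gamma,c'_\gamma,h,h'$ are earlier quantities.
\end{itemize}
The systems in (O4) must be \emph{well posed}. By this we mean that, for $\eps=0$ and each $r\in\cU$:
\begin{itemize}
\item[(i)] for every $j$ there are $j'$ and $C$ such that $\|v\|_j\le C(\|Pv\|_{j'}+\|P_\partial v\|_{j'})$ for all smooth $v$;
\item[(ii)] the determinant of the principal symbol of $P$ does not vanish identically over any nonempty open subset of $\Omega$. Here $\partial_t$ counts as two derivatives.
\end{itemize}
The quantities $\eps$ and $r$ have \emph{depth} $0$. Any other entry has the largest depth of its inputs, increased by one if the operation is (O4). The last entry $W$ is the \emph{output}, and its depth is the depth of the scheme.
\end{definition}

Thus the depth counts successive rounds of linear solves. All other operations are free, and so is complete knowledge of the problem with $\eps=0$. Uniquely solvable linear elliptic or parabolic problems of the kind used to evaluate a policy are well posed.

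The PIA starts from $\pi_0$. It computes the payoff $V^{\pi_i}$ of $\pi_i$ in the perturbed problem by one linear solve, and takes $\pi_{i+1}$ to be the maximizer in $F(z,\nabla V^{\pi_i},\nabla^2V^{\pi_i})$. Hence $V^{\pi_{k-1}}$ is the output of a scheme of depth $k$.

\section{Main Results}\label{s:main}

We use the following assumptions where stated.

\begin{assumption}\label{a:drift}
The control does not enter $\sigma$. Thus $F=\Tr(aY)+H(z,p)$ and $K=K(z,p)$.
\end{assumption}

\begin{assumption}\label{a:dim}
$n\ge3$ in setting (E), or $n\ge2$ in setting (P).
\end{assumption}

Call $\theta\in C^\infty(\bar\Omega)$ a \emph{Cole--Hopf coefficient} if $\nabla\theta=0$ and $\partial_t\theta+\alpha\theta=0$. In (P) this means that $\theta$ is a multiple of $e^{-\alpha t}$. In (E) it means that $\theta$ is a constant, which must be zero if $\alpha>0$.

Under Assumption~\ref{a:drift}, the \emph{index} $m\in\{2,3,\dots,\infty\}$ is the supremum of the integers $j$ for which there is a Cole--Hopf coefficient $\theta$ with
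\begin{equation}\label{e:index}
K(z,p)-\theta(z)\,a(z)[p,p]=O(|p|^j)\quad\text{as }p\to0,\ \text{ for all }z\in\bar\Omega .
\end{equation}

\begin{theorem}\label{t:main}
Suppose that Assumptions~\ref{a:drift} and \ref{a:dim} hold and that $m<\infty$. For $k\ge1$ put
\[
N_k=1+(m-1)(2^k-1).
\]
\begin{itemize}
\item[(a)] There is a scheme which solves $k$ scalar second order equations and satisfies $\|W-V^{\eps,r}\|_{2,\beta}=O(|\eps|^{N_k})$ for every smooth $r$. If $m=2$, the PIA is such a scheme.
\item[(b)] For every scheme of depth at most $k$, there are $r\in\cU$ and $z\in\Omega$ such that
\begin{equation}\label{e:lower}
\liminf_{\eps\to0}\ |\eps|^{-N_k}\,\big|W(\eps,r;z)-V^{\eps,r}(z)\big|>0 .
\end{equation}
\end{itemize}
If instead $m=\infty$, one scalar solve gives an error $O(|\eps|^j)$ for every $j$.
\end{theorem}

Part (a) is the usual estimate for Newton's method, as in \cite{MJ}, after a change of variable. Part (b) is the main result. Since $\cU$ can be shrunk at will, the perturbations $r$ in (b) are dense in $\cU$.

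\begin{corollary}\label{c:pia}
Suppose that Assumptions~\ref{a:drift} and \ref{a:dim} hold, that $\mu=\mathbf M(z)\pi+\mathbf b(z)$ with $\mathbf M\not\equiv0$, and that $f_{\pi\pi}$ is negative definite. Suppose also that $d<n$, or that we are in setting (E) with $\alpha>0$. Then for every $k$ the PIA has error $O(|\eps|^{2^k})$ after $k$ solves, and no scheme of depth $k$ has error $o(|\eps|^{2^k})$ for all $r\in\cU$.
\end{corollary}

Indeed, $H_{pp}=\mathbf M(-f_{\pi\pi})^{-1}\mathbf M^T$ is not identically zero and has rank at most $d$, so $m=2$ in both cases.

\begin{corollary}\label{c:exact}
Suppose that Assumptions~\ref{a:drift} and \ref{a:dim} hold and that $H(z,\cdot)$ is real analytic on $\R^n$. Some scheme returns $V^{\eps,r}$ exactly, for $r\in\cU$ and small $\eps$, if and only if $H(z,p)-\theta a[p,p]$ is affine in $p$ for a Cole--Hopf coefficient $\theta$. One solve then suffices.
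\end{corollary}

Exactness forces $m=\infty$ by Theorem~\ref{t:main}(b), and analyticity then gives the stated form of $H$. The converse is the classical substitution \cite{Fl,Ka}; see \eqref{e:NCH}.

Our other two results each drop one of the assumptions.

\begin{theorem}\label{t:vol}
Suppose that Assumption~\ref{a:dim} holds. Suppose that at some $z\in\Omega$ the quartic form
\[
\xi\mapsto F_{YY}(z,\nabla\bar V,\nabla^2\bar V)[\xi\xi^T,\xi\xi^T]
\]
is not divisible by $a(z)[\xi,\xi]$. Then (a) and (b) of Theorem~\ref{t:main} hold with $N_k=2^k$, and the scheme in (a) is the PIA.
\end{theorem}

For a scalar control with a nondegenerate maximum, this quartic is a positive multiple of $(\xi^T\partial_\pi(\sigma\sigma^T)\xi)^2$. The condition then says that, at some point and at the action $\pi_0$, the matrix $\partial_\pi(\sigma\sigma^T)$ is not a multiple of $\sigma\sigma^T$.

\begin{theorem}\label{t:plane}
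Consider setting (E) with $n=2$, under Assumption~\ref{a:drift}. Suppose that $H$ is a quadratic polynomial in $p$, and that at some point $H_{pp}$ is not a multiple of $a$. Then (b) of Theorem~\ref{t:main} holds with $3\cdot2^k-2$ in place of $N_k$. In particular, the PIA with $k+2$ solves has a higher order than every scheme of depth $k$.
\end{theorem}

\begin{remark}\label{r:iter}
These bounds limit the order of convergence in its usual sense. Suppose that an iteration, started at $v_0=\bar V$, uses $k$ rounds of the operations in Definition~\ref{d:scheme} per cycle. Suppose also that
\[
\|v_{j+1}-V^{\eps,r}\|_{2,\beta}\le C\|v_j-V^{\eps,r}\|_{2,\beta}^{\,p}
\]
for each $r\in\cU$, uniformly for small $\eps$. Then $v_j$ has depth $jk$ and error $O(|\eps|^{p^j})$. Letting $j\to\infty$ in any of our three lower bounds gives $p\le2^k$.
\end{remark}

\begin{remark}\label{r:scope}
Schemes include Picard, Newton, Chebyshev and Halley iterations, methods with memory, and local changes of the unknown. By (O1) and (O2) they may use inner products and solve nondegenerate finite dimensional nonlinear problems. By (O3) they may use bounded quotients of small quantities, as in secant-type acceleration, if the leading coefficient of the denominator does not vanish.

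They do not include nonsmooth operations, shifts of the argument $z$, or equations on a higher dimensional domain. Our lower bounds concern the order as $\eps\to0$, and the constant in \eqref{e:lower} depends on the scheme. They say nothing about arithmetic cost on a fixed mesh.
\end{remark}

\begin{remark}\label{r:1d}
Some restriction on the dimension is needed. In (E) with $n=1$ and Assumption~\ref{a:drift}, depth one gives every order. By Taylor's theorem, the monomials in $(w,w')$ of degree at most $j$ satisfy a linear first order system, with coefficients depending on $x$ and $\eps r$, up to an error $O(|\eps|^{j+1})$. One solve gives its fundamental matrix. This expresses $w$, with the same error, as a polynomial in the unknown slope at the left endpoint. At the right endpoint the linear coefficient of this polynomial is nonzero for $\eps=0$, by the maximum principle. The right boundary condition therefore determines the slope through (O1) and (O2).
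\end{remark}

\section{Examples}\label{s:ex}

We first take the example of \cite{MJ}, in any dimension $n\ge2$:
\[
dX_i=\pi X_i\,dt+\sigma_iX_i\,dB_i,\qquad f=1-\tfrac12\pi^2,\qquad g=0 .
\]
Here $\pi\in\R$, $\sigma_i>0$, $\alpha>0$, and $\Omega$ is a smooth domain with closure in $(0,\infty)^n$. The Hamiltonian is $H=1+\frac12(x\cdot p)^2$. It grows quadratically in $p$, and the constants $0$ and $1/\alpha$ are a subsolution and a supersolution, so a smooth $\bar V$ exists \cite{AC}. Since $H_{pp}$ has rank one, Corollary~\ref{c:pia} applies for $n\ge3$ and Theorem~\ref{t:plane} for $n=2$. Table~\ref{tab} lists the orders.

\begin{table}[ht]
\caption{Order in $\eps$ of the error after $k$ rounds of linear solves.}\label{tab}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
$k$&1&2&3&4&5\\ \hline
Attained by the PIA&2&4&8&16&32\\
Bound for all schemes, $n\ge3$&2&4&8&16&32\\
Bound for all schemes, $n=2$&4&10&22&46&94\\ \hline
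\end{tabular}
\end{table}

Next take setting (E) with $n\ge3$, $a$ the identity and $g=0$. For the following Hamiltonians $\bar V=0$. If $H=|p|^2$ and $\alpha=0$, one solve is exact. With the same $H$ and any $\alpha>0$, the index is $2$ and the PIA is optimal. If $H=|p|^2+|p|^4$ and $\alpha=0$, the index is $4$ and the best order is $3\cdot2^k-2$.

The case $k=1$ shows how the proof works. Let $K(p)=Q(p,p)$ for a symmetric bilinear form $Q$, and let $r$ contain two waves with high frequencies $\xi$ and $\eta$. Their interaction in $w$ is, to leading order, proportional to
\[
\frac{Q(\xi,\eta)}{|\xi|^2\,|\eta|^2\,|\xi+\eta|^2}.
\]
A scheme of depth one can only produce terms with denominators in two of the three frequencies $\xi$, $\eta$, $\xi+\eta$. If $Q(\xi,\eta)=\xi\cdot\eta$, this is enough, because $2\xi\cdot\eta=|\xi+\eta|^2-|\xi|^2-|\eta|^2$. If $Q$ is anisotropic, there are complex frequencies at which all three denominators vanish and the numerator does not. A residue at such a point rules out any splitting.

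\section{Conclusions}\label{s:conc}

For smooth drift control under Assumption~\ref{a:dim}, we have found the best order that a scheme of given depth can reach. When the index is $2$, the PIA reaches it with one scalar equation per round. Three questions remain.
\begin{itemize}
\item[1.] What is the exact order for planar exit problems? Theorem~\ref{t:plane} leaves a factor of up to three, and covers only anisotropic quadratic Hamiltonians.
\item[2.] Does the bound survive if shifts of the argument or nonsmooth operations are allowed?
\item[3.] Is there a matching bound at fixed $\eps$ for schemes of limited size?
\end{itemize}

\appendix

\section{Proof of the upper bounds}\label{A}

Under Assumption~\ref{a:drift}, take any $\theta\in C^\infty(\bar\Omega)$ and put
\[
\Psi(z,w)=\int_0^we^{\theta(z)y}\,dy,\qquad \phi=\Psi(z,w).
\]
Since $\Psi_w=1+\theta\phi$, the chain rule turns \eqref{e:w} into
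\begin{equation}\label{e:phi}
L\phi+\cN(\phi)+\eps r(1+\theta\phi)=0,\qquad\phi|_\Gamma=0 .
\end{equation}
Here $\cN(\phi)$ is a smooth function of $(z,\phi,\nabla\phi)$ with no constant or linear term in $(\phi,\nabla\phi)$. Write $\cN_j$ and $K_j$ for the homogeneous Taylor terms of degree $j$. From $\phi=w+\frac12\theta w^2+O(w^3)$ we get
\begin{equation}\label{e:N2}
\cN_2=K_2(z,\nabla\phi)-\theta a[\nabla\phi,\nabla\phi]-2\phi\,a[\nabla\theta,\nabla\phi]-\tfrac12(L\theta+2\alpha\theta)\phi^2 .
\end{equation}
If $\nabla\theta=0$, the identity $\theta\,\partial_\theta\Psi=we^{\theta w}-\Psi$ gives
\[
L\phi=e^{\theta w}\big(Lw+\theta a[\nabla w,\nabla w]\big)+(\partial_t\theta+\alpha\theta)\,\partial_\theta\Psi .
\]
Hence, for a Cole--Hopf coefficient,
\begin{equation}\label{e:NCH}
\cN=(1+\theta\phi)\big(K(z,p)-\theta a[p,p]\big),\qquad p=\frac{\nabla\phi}{1+\theta\phi}.
\end{equation}
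Without Assumption~\ref{a:drift} we use \eqref{e:phi} only with $\theta=0$, $\cN=K$ and $m=2$.

For the upper bounds, take $\theta=0$ if $m=2$. If $m>2$, take the coefficient in \eqref{e:index}, which is determined by $K_2$. Then $\cN$ vanishes to order $m$. Put $\phi^0=0$ and solve, with zero data on $\Gamma$,
\[
L\phi^{j+1}+\cN(\phi^j)+\cN'(\phi^j)(\phi^{j+1}-\phi^j)+\eps r(1+\theta\phi^{j+1})=0 .
\]
The error $\delta^j=\phi-\phi^j$ satisfies
\[
\big(L+\cN'(\phi^j)+\eps r\theta\big)\delta^{j+1}
=-\int_0^1(1-y)\,\cN''(\phi^j+y\delta^j)[\delta^j,\delta^j]\,dy .
\]
Inductively, $\phi^j$ and $\delta^j$ are $O(|\eps|)$ in $\|\cdot\|_{2,\beta}$, so the operator on the left is a small perturbation of $L$. Schauder's estimate gives
\[
\|\delta^{j+1}\|_{2,\beta}\le C|\eps|^{m-2}\|\delta^j\|_{2,\beta}^2 .
\]
As $N_0=1$ and $N_{j+1}=2N_j+m-2$, the output $W=\bar V+\Psi(z,\cdot)^{-1}(\phi^k)$ has error $O(|\eps|^{N_k})$.

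If $m=\infty$, the estimate for $\delta^1$ holds with every finite exponent. If $\cN=0$, then $\delta^1=0$. Finally, when $\theta=0$ the iteration is Newton's method for \eqref{e:hjb}. The tangent to $F(z,\cdot,\cdot)$ at a point is the affine function belonging to the maximizing action, so $\bar V+\phi^k=V^{\pi_{k-1}}$. In particular the PIA always has error $O(|\eps|^{2^k})$. \qed

\section{Oscillating rewards}\label{B}

Fix a scheme, a function $r_0\in\cU$, a nonempty open set $O\subset\Omega$ and a finite index set $I$. Let $\lambda$ be a large parameter.

In (E), a frequency is a vector $\xi=\xi'\in\R^n$. In (P), it is a pair $\xi=(\tau,\xi')\in\R\times\R^n$. We put
\begin{align*}
e_\xi&=e^{i\lambda\xi\cdot x},&q(z,\xi)&=-a[\xi,\xi]&&\text{in (E)},\\
e_\xi&=e^{i\lambda^2\tau t+i\lambda\xi'\cdot x},&q(z,\xi)&=i\tau-a[\xi',\xi']&&\text{in (P)}.
\end{align*}
Thus $q$ is the principal symbol of $L$. Let $D(z,\xi)$ be the product of $q$ and the determinants of the principal symbols of all the systems in the scheme, taken at $(\eps,r)=(0,r_0)$. By (ii) we can fix $z_0\in O$ with $D(z_0,\cdot)\not\equiv0$.

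Given frequencies $(\xi_j)_{j\in I}$, write $\xi_S=\sum_{j\in S}\xi_j$. Choose a ball $O_0\subset O$ about $z_0$ and a nonempty open set $\Xi$ of real tuples $(\xi_j)$ such that $D(z,\xi_S)\ne0$ on $O_0\times\Xi$ for all nonempty $S\subset I$. In particular $\xi_S\ne0$. Take $\chi\in C_c^\infty(O_0)$ with $\chi(z_0)=1$, and put $r_j=\chi e_{\xi_j}$.

For a quantity $u$, an integer $l\ge0$ and $S\subset I$, define from \eqref{e:family}
\[
u_{l,S}=\frac1{l!}\,\partial_\eps^l\prod_{j\in S}\partial_{s_j}u\,\Big|_{\eps=0,\ s=0}.
\]
This is multilinear in $(r_j)_{j\in S}$, and we extend it to our complex $r_j$ by multilinearity. The product and chain rules remain valid. The functions $u_{l,\emptyset}$ do not depend on $\lambda$ or on the frequencies.

A family $\cF$ of nonempty subsets of $I$ is \emph{laminar} if any two members are nested or disjoint. A function has \emph{type} $\cF$ if, for some integer $e\ge0$, it has the form
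\[
\frac{\text{a polynomial in }(\xi_j)\text{ with coefficients in }C_c^\infty(O_0)}{\prod_{S\in\cF}D(z,\xi_S)^e}.
\]
Types are preserved by differentiation in $z$, and by multiplication by polynomials with smooth coefficients.

A \emph{wave on $S\ne\emptyset$} is a function with an expansion
\[
v\sim e_{\xi_S}\sum_{\nu\le\nu_0}\lambda^\nu b_\nu\qquad(\nu\in\mathbb Z),
\]
in which each \emph{amplitude} $b_\nu$ is a finite sum of functions whose types are laminar families of subsets of $S$. The meaning is that, for each tuple in $\Xi$ and all $j$ and $M$, every sufficiently long partial sum differs from $v$ by $O(\lambda^{-M})$ in $\|\cdot\|_j$.

The amplitudes are determined by $v$. A wave is $O(\lambda^{-\infty})$ near $\partial\Omega$, with all its derivatives. A product of waves on disjoint sets is a wave on the union, and its types are unions of the types of the factors.

\begin{lemma}\label{l:inv}
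Let $P$ be $L$, with data on $\Gamma$, or a system of the scheme at $(0,r_0)$. Suppose that $Pv$ is a wave on $S$, and that the boundary data of $v$ are $O(\lambda^{-\infty})$ with all derivatives. Then $v$ is a wave on $S$. Its amplitudes depend linearly on those of $Pv$, and a term of type $\cF$ in $Pv$ contributes terms of type $\cF\cup\{S\}$.
\end{lemma}

\begin{proof}
If $P$ has order $\ell$, then
\[
P(e_{\xi_S}b)=e_{\xi_S}\sum_{\nu=0}^\ell\lambda^{\ell-\nu}P_\nu b .
\]
Here $P_0$ is the principal symbol at $\xi_S$, and the other $P_\nu$ are differential operators in $z$ with coefficients polynomial in $\xi_S$. Matching powers of $\lambda$ determines the amplitudes one after another. Each step applies $P_0^{-1}$, which is a polynomial divided by $D(z,\xi_S)$.

The resulting partial sums vanish near $\partial\Omega$. Long partial sums solve the equation up to any prescribed power of $\lambda$, in any prescribed $C^{j'}$ norm. Estimate (i), which also holds for $L$, shows that they approximate $v$.
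\end{proof}

The \emph{Strahler number} $\mathrm{s}(\cF)$ of a laminar family is the largest number of levels of a complete binary tree contained in $\cF$. Such a tree with $h$ levels consists of members $S_\omega$, indexed by the binary words $\omega$ of length less than $h$, with $S_{\omega0}$ and $S_{\omega1}$ disjoint subsets of $S_\omega$. We put $\mathrm{s}(\emptyset)=0$.

\begin{lemma}\label{l:scheme}
If $u$ has depth at most $k$ and $S\ne\emptyset$, then $u_{l,S}$ is a wave on $S$ whose types can all be taken to have Strahler number at most $k$.
\end{lemma}

\begin{proof}
We argue along the list of quantities. The claim is clear for $\eps$ and $r$.

For (O1), the chain rule writes $u_{l,S}$ as a finite sum of products. Each consists of a smooth function of $z$ and of derivatives of earlier waves, on sets that partition $S$. If laminar families live on disjoint sets, any binary tree in their union lies in the family containing its root. So the Strahler number does not increase.

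For (O2), integration by parts gives $u_{l,S}=O(\lambda^{-\infty})$, since $\xi_S\ne0$. Operation (O3) only shifts $l$.

For (O4), the inputs have depth at most $k-1$. We prove by induction on $l+|S|$ that $u_{l,S}$ is a wave whose types contain $S$ and have Strahler number at most $k$. With $P$ taken at $(0,r_0)$,
\[
Pu_{l,S}=h_{l,S}-\sum_\gamma\ \sum_{(l',S')\ne(0,\emptyset)}(c_\gamma)_{l',S'}\,\partial^\gamma u_{l-l',\,S\setminus S'},
\]
where $l'\le l$ and $S'\subset S$. The boundary condition gives a similar identity. Each term on its right-hand side contains a wave, so the boundary data are $O(\lambda^{-\infty})$.

By Lemma~\ref{l:inv}, $u_{l,S}$ is a wave with types $\{S\}\cup\cF_1\cup\cF_2$, where $\cF_1$ and $\cF_2$ live on disjoint sets. The family $\cF_2$ comes from an input, so $\mathrm{s}(\cF_2)\le k-1$. The family $\cF_1$ comes from $u$. It is either empty, or has a largest member $S\setminus S'$ and satisfies $\mathrm{s}(\cF_1)\le k$.

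Suppose that the union contained a tree with $k+1$ levels. Its two main subtrees have $k$ levels and do not contain $S$, so each lies in $\cF_1$ or in $\cF_2$. Neither can lie in $\cF_2$. Together with $S\setminus S'$ they then form a tree with $k+1$ levels in $\cF_1$, which is impossible.
\end{proof}

We turn to the solution $\phi$ of \eqref{e:phi}. Suppose that $\cN$ vanishes to order $m$, and let $w_1$ solve $Lw_1+r_0=0$ with $w_1|_\Gamma=0$. Then $\mathcal Q=\cN_m''(w_1)$ is a symmetric bilinear differential operator in $x$. If its total order on $O$ is $\ell$, its principal symbol $Q$ is defined by
\[
\mathcal Q[e_\xi,e_\eta]=\big(\lambda^\ell Q(z;\xi,\eta)+O(\lambda^{\ell-1})\big)e_{\xi+\eta}.
\]
It is a homogeneous polynomial of degree $\ell$ in $(\xi',\eta')$. When we omit $z$ from $q$, $D$, $Q$ or $a$, we mean $z=z_0$. We also speak of types for rational functions obtained by setting $z=z_0$.

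Let $|I|=2^k$, and let $\cT$ be the laminar family obtained by halving $I$ repeatedly down to singletons. It contains $I$, and $\mathrm{s}(\cT)=k+1$. Write $U'$ and $U''$ for the halves of $U\in\cT$, and define
\begin{equation}\label{e:R}
R_\cT=\prod_{U\in\cT,\ |U|>1}Q(\xi_{U'},\xi_{U''})\Big/\prod_{U\in\cT}q(\xi_U).
\end{equation}

\begin{lemma}\label{l:true}
The function $\phi_{N_k,I}$ is a wave. At $z_0$, one of its amplitudes equals $-R_\cT$ plus a finite sum of functions of laminar types that do not contain $\cT$.
\end{lemma}

\begin{proof}
We have $\phi_{0,S}=0$, $\phi_{1,\emptyset}=w_1$, and
\[
L\phi_{l,S}=-\big(\cN(\phi)+\eps r(1+\theta\phi)\big)_{l,S}.
\]
The right-hand side is a finite sum of products. Apart from a smooth coefficient, their factors are derivatives of functions $\phi_{l',S'}$ with $1\le l'<l$, and at most one $r_j$ or $r_0$. By induction and Lemma~\ref{l:inv}, each $\phi_{l,S}$ with $S\neq\emptyset$ is a wave.

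Substituting the recursion into itself writes the expansion of $\phi_{l,I}$ as a finite sum of formal expansions. Label each by the family of nonempty sets at which $L$ was inverted. This family is laminar, and it is a type for all the amplitudes of that term.

Consider a term whose label contains $\cT$. As $\cT$ is a maximal laminar family, the label equals $\cT$. Each $r_j$ enters once, with one power of $\eps$. Since $\{j\}$ is in the label, $L$ is inverted before $r_j$ is multiplied by another wave.

For each of the $2^k-1$ sets $U\in\cT$ with $|U|>1$, there is therefore a product arising from $\cN$ with exactly two wave factors, on $U'$ and $U''$. This product has at least $m-2$ further factors $\phi_{l',\emptyset}$, each with $l'\ge1$. Hence
\[
l\ge2^k+(m-2)(2^k-1)=N_k .
\]
Any other product, or any additional factor, costs at least one more power of $\eps$, because $\cN$ has no linear term. So for $l=N_k$, the terms labelled $\cT$ add up to $\psi_I$, where
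\[
L\psi_{\{j\}}=-r_j,\qquad L\psi_U=-\mathcal Q[\psi_{U'},\psi_{U''}].
\]
The leading amplitude of $\psi_I$ at $z_0$ is $(-1)^{|\cT|}R_\cT=-R_\cT$. Take the amplitude of $\phi_{N_k,I}$ with the same power of $\lambda$.
\end{proof}

\section{The balanced tree cannot be replaced}\label{C}

In this section frequencies are complex.

\begin{lemma}\label{l:indep}
Suppose that Assumption~\ref{a:dim} holds and that
\begin{equation}\label{e:nd}
a[\xi',\xi']\ \text{ does not divide }\ Q(\xi,\xi).
\end{equation}
Then $R_\cT$ is not a finite sum of functions of laminar types that do not contain $\cT$.
\end{lemma}

\begin{proof}
The polynomial $q$ is irreducible. Write $D=q^eD_1$, where $q$ does not divide $D_1$.

\emph{Step 1: choice of a point.} We find frequencies $\zeta_U$, $U\in\cT$, such that
\begin{equation}\label{e:p1}
q(\zeta_U)=0,\qquad dq(\zeta_U)\ne0,\qquad D_1(\zeta_U)\ne0,
\end{equation}
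and, when $|U|>1$,
\begin{gather}
\zeta_U=\zeta_{U'}+\zeta_{U''},\qquad Q(\zeta_{U'},\zeta_{U''})\ne0,\label{e:p2}\\
q(\zeta_U-\cdot)\not\equiv0\ \text{ on }\{q=0\}\text{ near }\zeta_{U'}.\label{e:p3}
\end{gather}

In (E), $q$ does not divide $D_1(\xi)Q(\xi,\xi)$. By the Nullstellensatz there is a zero $\zeta\ne0$ of $q$ at which this product is nonzero. Put $\zeta_U=|U|\zeta$. Then \eqref{e:p1} and \eqref{e:p2} follow by homogeneity, since $|U'|=|U''|$. On $\{q=0\}$ we have $q(\zeta_U-\xi)=2a[\zeta_U,\xi]$. A nonzero linear form cannot vanish on an open piece of an irreducible quadric, so \eqref{e:p3} holds.

In (P), choose $\zeta_I'\in\R^n$ and, for each $U$ with $|U|>1$, a rotation $G_U$ for the inner product $a$. Put
\[
\zeta'_{U'}=\tfrac12(\zeta'_U+G_U\zeta'_U),\qquad
\zeta'_{U''}=\tfrac12(\zeta'_U-G_U\zeta'_U),\qquad
\zeta_U=\big(-i\,a[\zeta_U',\zeta_U'],\ \zeta_U'\big).
\]
The two halves are $a$-orthogonal, so the frequencies add as in \eqref{e:p2}. They are zeros of $q$, and $dq$ never vanishes. For a given $U$, every real orthogonal pair occurs as $(\zeta'_{U'},\zeta'_{U''})$ for some choice of the parameters.

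The polynomial $Q$ does not vanish on all such pairs. Indeed, $a[\xi',\eta']$ is irreducible and changes sign, so its real zeros are Zariski dense in its complex zeros. It would therefore divide $Q(\xi,\eta)$, contrary to \eqref{e:nd}. Also, $D_1(-ia[\xi',\xi'],\xi')$ is a nonzero polynomial in $\xi'$.

So each $Q(\zeta_{U'},\zeta_{U''})$ and each $D_1(\zeta_U)$ is a nonzero real analytic function on the connected manifold of parameters. We choose a point where none of them vanishes. Finally, on $\{q=0\}$ the function $q(\zeta_U-\xi)$ is a polynomial in $\xi'$ with leading part $-2a[\xi',\xi']$. This gives \eqref{e:p3}.

\emph{Step 2: the statement to be propagated.} For a partition $\cP$ of $I$ into members of $\cT$, let $Z_\cP$ be the affine space on which $\xi_U=\zeta_U$ for all blocks $U$. If $S$ is not a union of blocks, then $\xi_S$ takes every value on $Z_\cP$. Hence $D(\xi_S)\ne0$ at a generic point of $Z_\cP$.

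Let $\cT_\cP$ consist of the members of $\cT$ strictly contained in a block. Define $R_\cP$ from \eqref{e:R} by keeping the numerator factors with $U$ contained in a block and the denominator factors with $U\in\cT_\cP$. Consider the statement
\begin{quote}
$(*)_\cP$\quad On $Z_\cP$, the function $R_\cP$ is a finite sum of functions of laminar types $\cF\not\supset\cT_\cP$, where every member of $\cF$ is strictly contained in a block.
\end{quote}
For the partition into singletons, $R_\cP=1$ and $\cT_\cP=\emptyset$. The sum is then empty, so $(*)_\cP$ is false. We suppose that the lemma fails and derive $(*)_\cP$ for successively finer partitions.

Take a generic point of $Z_{\{I\}}$ and add $yv$ to one frequency, where $dq(\zeta_I)v\ne0$. Take the residue at $y=0$ in the supposed formula for $R_\cT$. The left-hand side gives a nonzero multiple of $R_{\{I\}}$. A term of type $\cF$ gives zero if $I\notin\cF$, and otherwise a function of type $\cF\setminus\{I\}$. This proves $(*)_{\{I\}}$.

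\emph{Step 3: splitting a block.} Assume $(*)_\cP$, and let $\cP'$ be obtained by splitting a block $U$ into $U'$ and $U''$. By \eqref{e:p1} and \eqref{e:p3}, there is a holomorphic curve $\gamma$ with $\gamma(0)=0$ such that $q(\zeta_{U'}+\gamma(y))\equiv0$, while $q(\zeta_{U''}-\gamma(y))$ has a zero of finite order $\kappa\ge1$ at $0$. Choose $v$ with $dq(\zeta_{U'})v\ne0$, and put $\delta=y_1v+\gamma(y_2)$.

Start at a generic point of $Z_{\cP'}$. Add $\delta$ to one frequency in $U'$ and subtract it from one in $U''$. The resulting point lies in $Z_\cP$. Among the sets strictly contained in blocks of $\cP$, only $U'$ and $U''$ are unions of blocks of $\cP'$. A term of type $\cF$ therefore becomes
\[
\frac{G(y_1,y_2)}{q(\zeta_{U'}+\delta)^{e'}\,q(\zeta_{U''}-\delta)^{e''}},
\]
with $e'=0$ if $U'\notin\cF$ and $e''=0$ if $U''\notin\cF$. The function $G$ is holomorphic near $0$. Its Taylor coefficients have type $\cF\setminus\{U',U''\}$ on $Z_{\cP'}$.

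For small $y_2\ne0$, take the coefficient of $y_1^{-1}$. The result is meromorphic in $y_2$, and we take its coefficient of $y_2^{-\kappa}$. This linear operation returns a fixed linear combination of finitely many Taylor coefficients of $G$. It returns zero if $e'=0$, because there is then no pole in $y_1$. It returns zero if $e''=0$, because the first coefficient is then holomorphic in $y_2$.

So only terms with $U',U''\in\cF$ survive. By laminarity, their other members are strictly contained in blocks of $\cP'$. These members still omit some element of $\cT_{\cP'}$. For $R_\cP$ we have $e'=e''=1$, and the operation returns a nonzero multiple of
\[
G(0,0)=Q(\zeta_{U'},\zeta_{U''})\,R_{\cP'}.
\]
By \eqref{e:p2}, this proves $(*)_{\cP'}$. After $2^k-1$ such steps we reach the partition into singletons, a contradiction.
\end{proof}

\section{Proof of the lower bounds in Theorems~\ref{t:main} and \ref{t:vol}}\label{D}

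We first choose $\theta$, $r_0\in\cU$ and $O$ so that $\cN$ vanishes to order $m$ and \eqref{e:nd} holds at every point of $O$. For symbols of a fixed degree, \eqref{e:nd} is an open condition. The function $r_0$ is arbitrary except in Case 5.

\emph{Case 1: Theorem~\ref{t:vol}.} Take $\theta=0$. Then $Q(\xi,\xi)$ is the quartic in the hypothesis.

\emph{Case 2: $m=2$, and $K_2$ is somewhere not a multiple of $a[p,p]$.} Take $\theta=0$. Then $Q(\xi,\xi)=-2K_2(\xi')$.

In the remaining cases with $m=2$, we have $K_2=\theta a[p,p]$ for a smooth function $\theta$ which is not a Cole--Hopf coefficient. We use this $\theta$, so that the first two terms of \eqref{e:N2} cancel.

\emph{Case 3: $\nabla\theta\ne0$ on an open set.} There $Q$ is a nonzero multiple of the linear form $a[\nabla\theta,\xi'+\eta']$.

\emph{Case 4: $\nabla\theta\equiv0$.} Then $Q=-(\partial_t\theta+\alpha\theta)$, which is nonzero on an open set.

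\emph{Case 5: $3\le m<\infty$.} Use the Cole--Hopf coefficient of \eqref{e:index}. By \eqref{e:NCH}, $\cN_m=K_m(z,\nabla\phi)$, and $K_m(z_1,\cdot)\not\equiv0$ for some $z_1\in\Omega$.

The Hessian of this polynomial cannot be a multiple of $a(z_1)$ for all $p$. Otherwise, in coordinates where $a(z_1)$ is the identity, we would have $\partial_i\partial_jK_m=0$ and $\partial_i^2K_m=\partial_j^2K_m$ for $i\ne j$. Since $n\ge2$, all third derivatives would vanish. So the Hessian fails to be such a multiple on a dense open set of $p$.

The linear map $r_0\mapsto\nabla w_1(z_1)$ is onto $\R^n$, as we see by taking $r_0=-Lv$ with $v\in C_c^\infty(\Omega)$. We can therefore choose $r_0\in\cU$ with $\nabla w_1(z_1)$ in that dense set. The matrix of $-Q$ is the Hessian of $K_m$ at $\nabla w_1$, so \eqref{e:nd} holds near $z_1$.

\medskip
Now suppose that \eqref{e:lower} fails for all $r\in\cU$ and $z\in\Omega$. Since $W-V^{\eps,r}$ is smooth in $\eps$, its Taylor coefficients of order at most $N_k$ all vanish. The quantity $u=\Psi(z,W-\bar V)$ has depth at most $k$, and it agrees with $\phi$ to that order for every $r\in\cU$. Differentiating in $r$ at $r_0$ gives $u_{N_k,I}=\phi_{N_k,I}$, where $|I|=2^k$.

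By Lemma~\ref{l:scheme}, the types on the left have Strahler number at most $k$, so none of them contains $\cT$. Comparing amplitudes at $z_0$ and using Lemma~\ref{l:true}, we express $R_\cT$ as a finite sum of functions of laminar types that do not contain $\cT$. This identity holds on the open real set $\Xi$, hence as an identity of rational functions. That contradicts Lemma~\ref{l:indep}. \qed

\section{Proof of Theorem~\ref{t:plane}}\label{E}

In the plane $q$ factors and \eqref{e:p3} fails for collinear frequencies, so we use a larger tree. Appendix~\ref{B} did not use Assumption~\ref{a:dim}. Take $\theta=0$, and let $O$ be an open set on which $H_{pp}$ is not a multiple of $a$.

The zeros of $q$ form two lines, spanned by conjugate vectors $\zeta$ and $\bar\zeta$. The form $Q$ is real and is not a multiple of $q$. Hence $Q(\zeta,\zeta)$ and its conjugate $Q(\bar\zeta,\bar\zeta)$ are nonzero. The homogeneous polynomial $D$ is a product of linear forms.

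A \emph{cluster} of height $0$ is a singleton. A cluster $U$ of height $h\ge1$ is a disjoint union
\[
U=A\cup B,\qquad A=U'\cup\{j'\},\qquad B=U''\cup\{j''\},
\]
where $U'$ and $U''$ are clusters of height $h-1$ and $j',j''$ are two further indices. Let $I$ be a cluster of height $k$, and let $\mathcal C$ be the family of all the clusters used to build it, including $I$. Then $N:=|I|=3\cdot2^k-2$ and $\mathrm{s}(\mathcal C)=k+1$.

Since $K$ is quadratic, the recursion in Lemma~\ref{l:true} shows that the leading amplitude of $w_{N,I}$ at $z_0$ is minus the sum of the expressions \eqref{e:R} over all binary trees with leaf set $I$. The trees that contain $\mathcal C$ sum to
\[
R=\prod_{U\in\mathcal C,\ |U|>1}\mathcal A_U\Big/\prod_{U\in\mathcal C}q(\xi_U).
\]
Here $\mathcal A_U$ is a sum over the binary ways of joining the four \emph{pieces} $U'$, $\{j'\}$, $U''$, $\{j''\}$. Its only term with both $q(\xi_A)$ and $q(\xi_B)$ in the denominator is
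\begin{equation}\label{e:AB}
\frac{Q(\xi_A,\xi_B)\,Q(\xi_{U'},\xi_{j'})\,Q(\xi_{U''},\xi_{j''})}{q(\xi_A)\,q(\xi_B)\,q(\xi_{j'})\,q(\xi_{j''})}.
\end{equation}

If the theorem fails, then as in Appendix~\ref{D}, $R$ is a finite sum of functions of laminar types that do not contain $\mathcal C$. We repeat Steps 2 and 3 of Lemma~\ref{l:indep}, with $\mathcal C$ in place of $\cT$ and $\mathcal A_U$ in place of the factors $Q$. The blocks are now clusters and singletons $\{j'\}$, $\{j''\}$. We begin with the residue at $\zeta_I=\zeta$. Each later step splits a cluster into its four pieces.

Let $U$ be a block with $|U|>1$ and $\zeta_U=c\zeta$, where $c\ne0$. If $\zeta_U=c\bar\zeta$, exchange $\zeta$ and $\bar\zeta$ below. Choose generic numbers $c_1,c_3,c_4$ and put $c_2=c-c_1$. By moving one frequency in each piece, set
\[
\xi_A=c_1\zeta+y_1\bar\zeta,\quad \xi_B=c_2\zeta-y_1\bar\zeta,\quad
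\xi_{U'}=c_3\bar\zeta+y_2\zeta,\quad \xi_{U''}=c_4\bar\zeta+y_3\zeta .
\]
The values at $y=0$ are the prescribed frequencies of the new blocks.

There are fourteen proper nonempty unions of pieces. For $A$, $B$, $U'$, $U''$ and $U'\cup U''$, the function $D(\xi_S)$ is a nonvanishing holomorphic function times a power of $y_1$, $y_1$, $y_2$, $y_3$ and $y_2+y_3$ respectively. For the other nine, the coordinates of $\xi_S$ at $y=0$ in the basis $(\zeta,\bar\zeta)$ are
\begin{gather*}
(c_1,-c_3),\quad(c_2,-c_4),\quad(c,-c_3-c_4),\quad(c_2,c_3-c_4),\quad(c_1,c_4-c_3),\\
(c,-c_3),\quad(c,-c_4),\quad(c_2,c_3),\quad(c_1,c_4).
\end{gather*}
For a generic choice, these avoid the finitely many lines on which $D$ vanishes. Sets that are not unions of the new blocks give no pole at a generic point, as before.

Take the coefficient of $y_1^{-2}$. This removes every term whose type contains neither $A$ nor $B$. The remaining types do not contain $U'\cup U''$, by laminarity. Next take the coefficient of $y_2^{-1}y_3^{-1}$. This removes every term whose type does not contain both $U'$ and $U''$.

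In a surviving type, each member is a union of pieces or is strictly contained in a new block. The type still omits a cluster strictly contained in a new block. On the left-hand side only \eqref{e:AB} contributes. It gives the remaining product times a nonzero multiple of
\[
Q(\zeta,\zeta)\,Q(\bar\zeta,c_1\zeta-c_3\bar\zeta)\,Q(\bar\zeta,c_2\zeta-c_4\bar\zeta),
\]
which is nonzero for a generic choice.

Thus the analogue of $(*)_\cP$ passes to the finer partition. When all blocks are singletons it reads $1=0$. This proves the lower bound. The last assertion of the theorem follows from Appendix~\ref{A}, since $2^{k+2}>3\cdot2^k-2$. \qed

\begin{thebibliography}{99}

\bibitem{MJ} J. Maeda and S. D. Jacka, \emph{Evaluation of the rate of convergence in the PIA}, arXiv:1709.06466, 2017.

\bibitem{Fl} W. H. Fleming, \emph{Exit probabilities and optimal stochastic control}, Appl. Math. Optim. 4 (1978), 329--346.

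\bibitem{Ka} H. J. Kappen, \emph{Linear theory for control of nonlinear stochastic systems}, Phys. Rev. Lett. 95 (2005), 200201.

\bibitem{PB} M. L. Puterman and S. L. Brumelle, \emph{On the convergence of policy iteration in stationary dynamic programming}, Math. Oper. Res. 4 (1979), 60--69.

\bibitem{KSS} B. Kerimkulov, D. \v{S}i\v{s}ka and \L. Szpruch, \emph{Exponential convergence and stability of Howard's policy improvement algorithm for controlled diffusions}, SIAM J. Control Optim. 58 (2020), 1314--1340.

\bibitem{IRZ} K. Ito, C. Reisinger and Y. Zhang, \emph{A neural network-based policy iteration algorithm with global $H^2$-superlinear convergence for stochastic games on domains}, Found. Comput. Math. 21 (2021), 331--374.

\bibitem{GGKTZ} D. A. Gomes, X. Guo, Y. Kim, H. V. Tran and Y. P. Zhang, \emph{Newton's method and policy iterations for viscous Hamilton--Jacobi equations}, arXiv:2611.15678, 2026.

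\bibitem{Ku} H. T. Kung, \emph{A bound on the multiplicative efficiency of iteration}, J. Comput. System Sci. 7 (1973), 334--342.

\bibitem{KT} H. T. Kung and J. F. Traub, \emph{Optimal order of one-point and multipoint iteration}, J. ACM 21 (1974), 643--651.

\bibitem{EKL} J. Esparza, S. Kiefer and M. Luttenberger, \emph{Newtonian program analysis}, J. ACM 57 (2010), Article 33.

\bibitem{KLU} Y. Kurylev, M. Lassas and G. Uhlmann, \emph{Inverse problems for Lorentzian manifolds and non-linear hyperbolic equations}, Invent. Math. 212 (2018), 781--857.

\bibitem{BCFW} R. Britto, F. Cachazo, B. Feng and E. Witten, \emph{Direct proof of the tree-level scattering amplitude recursion relation in Yang--Mills theory}, Phys. Rev. Lett. 94 (2005), 181602.

\bibitem{Kr} N. V. Krylov, \emph{Lectures on Elliptic and Parabolic Equations in H\"older Spaces}, American Mathematical Society, 1996.

\bibitem{AC} H. Amann and M. G. Crandall, \emph{On some existence theorems for semi-linear elliptic equations}, Indiana Univ. Math. J. 27 (1978), 779--790.

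\end{thebibliography}

\end{document}
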